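# On exact minimaxity of a conjugate prior for families of linear functionals of a Gaussian signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prior on the signal in the Gaussian white noise model yields Bayes estimators of many linear functionals at once. We ask whether any prior, or any plug-in estimator, does this better over a Sobolev class than a conjugate prior. For the family of all functionals with coefficients bounded by one, we show that a conjugate prior is asymptotically exactly minimax, and we find two terms of the minimax risk. For the point values of a signal with a prescribed spectrum, the answer is arithmetical. Under a doubling condition, the conjugate prior is asymptotically minimax if and only if the first $m$ frequencies have additive energy $o(m^3)$. This holds for the primes and the squares, and fails for the integers. For the integers we construct a fixed stationary non-Gaussian prior that beats every Gaussian prior at all points simultaneously.

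*Keywords:* Additive energy; Bayes estimator; Exact constant; Linear functional; Minimax risk.

## 1 Introduction

Consider the sequence form of the white noise model,
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\dots, \tag{1}$$
with independent standard normal $\xi_i$ and $n\to\infty$. The signal lies in the Sobolev class $\Theta_\beta(Q)=\{\theta:\sum i^{2\beta}\theta_i^2\le Q\}$, $\beta>1/2$, and the quantities of interest are linear functionals $\sum b_i\theta_i$. Throughout, $\alpha=1/(2\beta)$.

Following Li and Zhao (2002), Babenko and Belitser (2009) studied the normal priors with variances $i^{-2\beta+\delta}n^{-\delta\alpha}$. For a range of $\delta$, they bounded the maximal risk of the Bayes estimator by an explicit multiple of the minimax rate $n^{\alpha-1}$. Knapik et al. (2011) obtained rates and coverage for a wider range of scaled normal priors.

In the result of Babenko and Belitser (2009), neither the prior nor the constant depends on $b$: one posterior serves all functionals with $|b_i|\le1$. Can another prior serve them all with a smaller constant?

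The theory for a single functional suggests that it can. There, the best linear estimator is a conjugate Bayes estimator (Li (1982), Ibragimov and Khasminskii (1984)), and it is within a factor $5/4$ of minimax (Donoho and Liu (1991)). However, linear minimax estimators can be improved by nonlinear ones (Sacks and Strawderman (1982)), and to our knowledge the exact minimax constant is unknown. For the $\ell_2$-loss, by contrast, linear estimators are asymptotically minimax (Pinsker (1980)); see Belitser and Levit (1995) for second order results.

Estimators that come from one prior satisfy a constraint that is invisible for a single functional: they are linear in $b$, being obtained by plugging in one estimator of $\theta$. Bickel and Ritov (2003) studied plug-in estimators for functionals estimable at the parametric rate. In this note we determine what the constraint does to the constant at a nonparametric rate.

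For the family $|b_i|\le1$, it removes the whole first order advantage of nonlinear estimators. By Theorem 1, the minimax risk among plug-in estimators is
$$\frac{\pi\alpha\,Q^{\alpha}}{\sin\pi\alpha}\,n^{\alpha-1}-\Big(\frac12+\frac{(1-\alpha)^2(2-\alpha)(3-\alpha)}{3\alpha}\Big)\frac1n+o\Big(\frac1n\Big), \tag{2}$$
and a conjugate prior attains the first term. Theorem 2 gives a necessary and sufficient condition for the same phenomenon when the functionals are the point values of a Fourier series on a compact abelian group. Theorem 3 finds the order of the possible improvement in terms of the additive energy of the spectrum. Theorem 4 shows that, when this energy is large, a prior not depending on $n$ improves the leading constant.

## 2 Preliminaries

Let $T$ be a compact metrizable abelian group, written additively, with Haar probability measure $dt$. Let $\Lambda=\{\chi_1,\chi_2,\dots\}$ be an infinite set of distinct characters, closed under conjugation, with conjugate characters listed next to each other. If $\chi_i$ is real, put $\phi_i=\chi_i$. If $\chi_{i+1}=\bar\chi_i$, put $\phi_i=\sqrt2\,\mathrm{Re}\,\chi_i$ and $\phi_{i+1}=\sqrt2\,\mathrm{Im}\,\chi_i$. The $\phi_i$ are orthonormal. Denote their closed span in $L_2(T)$ by $\mathcal H$, and the orthogonal projection onto $\mathcal H$ by $\mathcal P$.

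Let $\omega_i\in\{i-1,i\}$ be the smaller of the indices of $\chi_i$ and $\bar\chi_i$. The class of signals and the functionals are
$$\Theta=\Big\{\theta:\sum\omega_i^{2\beta}\theta_i^2\le Q\Big\},\qquad \Phi_t(\theta)=\sum\theta_i\phi_i(t),\quad t\in T.$$
If $c\in\ell_1$ and $c_i$ depends only on $\omega_i$, then
$$\sum c_i\phi_i(s)\phi_i(t)=\sum c_i\chi_i(s-t). \tag{3}$$
For an estimator $\hat\theta$ with values in $\ell_1$, define
$$R(\hat\theta)=\sup_{t\in T}\sup_{\theta\in\Theta}E_\theta\big(\Phi_t(\hat\theta)-\Phi_t(\theta)\big)^2,\qquad r_n=\inf_{\hat\theta}R(\hat\theta).$$
The supremum over $t$ is outside the expectation, so this is a pointwise risk.

**Example 1.** Let $T=\{-1,1\}^{\mathbb N}$ and $\chi_i(t)=t_i$. Then $\Theta=\Theta_\beta(Q)$. Every $b$ with $|b_i|\le1$ is the mean of a random sign sequence. By Jensen's inequality, $R(\hat\theta)$ is therefore the maximal risk over all functionals with $|b_i|\le1$.

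**Example 2.** Let $T=\mathbb R/\mathbb Z$ and let $0<\lambda_1<\lambda_2<\cdots$ be integers. Take $\chi_1=1$, $\chi_{2k}(t)=e^{2\pi\mathrm i\lambda_kt}$ and $\chi_{2k+1}=\bar\chi_{2k}$. Then $\Phi_t(\theta)$ is the value at $t$ of a signal with spectrum $\{0,\pm\lambda_k\}$. For $\lambda_k=k$ we get the usual periodic Sobolev class.

**Remark 1.** The restriction to $\ell_1$ only ensures that $\Phi_t(\hat\theta)$ is defined for every $t$. Our lower bounds are proved by averaging over $t$. They hold for all jointly measurable estimators $\hat\Phi_t(X)$ that belong to $\mathcal H$ as functions of $t$. These include the Bayes estimators $\sum\phi_i(t)E(\theta_i|X)$ for every prior with $E\sum\theta_i^2<\infty$, whether or not it depends on $n$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product in $\ell_2$, and $\|\cdot\|$ for the $L_2$-norm of a random variable. Sequences are multiplied coordinatewise. The positive constants $c,C$ never depend on $n$ or $t$, and $n$ is assumed to be large. Put
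$$N=(nQ)^\alpha,\qquad \tau_i=(N/\omega_i)^\beta,\qquad w_i=\frac{\tau_i^2}{1+\tau_i^2},\qquad \rho_i=\frac{\tau_i}{1+\tau_i^2},$$
$$W_k=\sum w_i^k,\qquad B^2=\sum\rho_i^2=W_1-W_2,\qquad \kappa^2=W_2/B^2 .$$
Comparison with integrals gives
$$\frac{W_k}N\to\int_0^\infty\frac{du}{(1+u^{2\beta})^k}=\frac{\alpha\Gamma(\alpha)\Gamma(k-\alpha)}{\Gamma(k)},\qquad B^2\asymp N,\qquad \kappa^2\to\frac{1-\alpha}{\alpha}. \tag{4}$$
With $Y=\sqrt nX$ and $\mu=\sqrt n\theta$, model (1) reads $Y=\mu+\xi$. The condition $\theta\in\Theta$ becomes $\mu=\tau v$ with $|v|\le1$.

Our conjugate prior has independent coordinates $\theta_i\sim\mathcal N(0,Q\omega_i^{-2\beta})$. Its posterior mean is $\tilde\theta=wX$. Define
$$v_t=\big(\rho_i\phi_i(t)/B\big)_{i\ge1},\qquad \mu_t=\tau v_t=\big(w_i\phi_i(t)/B\big)_{i\ge1}.$$
By (3), $|v_t|=1$ and $|\mu_t|=\kappa$. For $\mu=\tau v$,
$$\sqrt n\,\big(\Phi_t(\tilde\theta)-\Phi_t(\theta)\big)=B\big(\langle\mu_t,\xi\rangle-\langle v_t,v\rangle\big). \tag{5}$$
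For every $t$, the maximal risk is thus attained at $\mu=\pm\mu_t$ and equals
$$\tilde r_n=R(\tilde\theta)=B^2(1+\kappa^2)/n=W_1/n.$$

**Remark 2.** The points $\pm\mu_t$ are the ends of the hardest one-dimensional subfamily in the sense of Donoho and Liu (1991). An estimator $x_0+\langle x,Y\rangle$ of $\sqrt n\,\Phi_t$ has average risk at least $|x|^2+(\langle x,\mu_t\rangle-W_1/B)^2\ge W_1$ at these two points. Hence no affine estimator, and so no Gaussian prior, has maximal risk below $\tilde r_n$, even for a single $t$.

For $F$ with $\|F(\xi)\|<\infty$, put $J(F)=E[(\langle\mu_t,\xi\rangle-1)F(\mu_t+\xi)]$. The law of $x\mu_t+\xi$ has density $\exp(x\langle\mu_t,\cdot\rangle-x^2\kappa^2/2)$ with respect to that of $\xi$. It follows that
$$|J(F)|\le C\|F(\xi)\|,\qquad J(F)=g'(1)-g(1),\quad\text{where } g(x)=EF(x\mu_t+\xi). \tag{6}$$

## 3 Main results

We begin with a lemma on perturbations of $\tilde\theta$. The idea of improving a linear minimax estimator by a small nonlinear term goes back to Sacks and Strawderman (1982).

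**Lemma 1.** *Fix $t\in T$, an odd function $F$ and $\varepsilon>0$. Let $R^*$ be the maximal risk over $\Theta$ of the estimator $\Phi_t(\tilde\theta)-\varepsilon Bn^{-1/2}F(Y)$. For $|v|\le1$ put*
$$\Psi(v)=2\varepsilon E\big[(\langle\mu_t,\xi\rangle-\langle v_t,v\rangle)F(\tau v+\xi)\big]-\varepsilon^2\|F(\tau v+\xi)\|^2 .$$

*(a) If $\Psi$ is Lipschitz, then $n(\tilde r_n-R^*)\ge B^2\big(\Psi(v_t)-\mathrm{Lip}(\Psi)^2/2\big)$.*

*(b) Suppose that $\|F(\xi)\|\le M$, that $\|F(\tau v+\xi)-F(\tau v'+\xi)\|\le M|v-v'|$ on the unit ball, and that $\varepsilon M\le1$. Then*
$$n(\tilde r_n-R^*)\ge B^2\big(2\varepsilon J(F)-C\varepsilon^2M^2\big),\qquad C=C(\beta).$$

*Proof.* By (5), the risk at $\mu=\tau v$ is $n^{-1}B^2(\kappa^2+\langle v_t,v\rangle^2-\Psi(v))$. Since $\Psi$ is even, we may assume $\langle v_t,v\rangle\ge0$. With $x=|v-v_t|$ we have $\langle v_t,v\rangle^2\le\langle v_t,v\rangle\le1-x^2/2$. Part (a) follows from $x\,\mathrm{Lip}(\Psi)-x^2/2\le\mathrm{Lip}(\Psi)^2/2$.

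In (b), $\|F(\tau v+\xi)\|\le2M$. Hence $\Psi(v_t)\ge2\varepsilon J(F)-4\varepsilon^2M^2$, and the Cauchy–Schwarz inequality gives $\mathrm{Lip}(\Psi)\le C\varepsilon M$. Now apply (a). $\square$

The first theorem answers the question of the introduction.

**Theorem 1.** *In Example 1, $r_n$ has the expansion (2), and*
$$n(\tilde r_n-r_n)\to\gamma=\frac{(1-\alpha)^2(2-\alpha)(3-\alpha)}{3\alpha}.$$
*In particular, $r_n/\tilde r_n\to1$.*

*Proof.* Let $f(u)=(1+u^{2\beta})^{-1}$. By Euler's summation formula and the Riemann–Lebesgue lemma,
$$W_1=N\int_0^\infty f(u)\,du-\frac12+\int_0^\infty\Big(\{Nu\}-\frac12\Big)f'(u)\,du=\frac{\pi\alpha N}{\sin\pi\alpha}-\frac12+o(1).$$
It therefore suffices to prove the stated limit. Note that $2\kappa^2W_4/W_1\to\gamma$ by (4).

*Lower bound.* Put $u_i=w_i/B$ and $A=1+\kappa^2=W_1/B^2$. Draw $t$ uniformly and take $\mu=\mu_t$. Then $\sqrt n\,\Phi_t(\theta)=BA$, whatever $t$ is. Given $Y$, the signs $t_i$ are independent with means $\tanh(u_iY_i)$. For $x=\sqrt n\,\hat\theta$, the Cauchy–Schwarz inequality gives
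$$E\Big[\Big(\sum x_it_i-BA\Big)^2\Big|Y\Big]=\sum\frac{x_i^2}{\cosh^2(u_iY_i)}+\Big(BA-\sum x_i\tanh(u_iY_i)\Big)^2\ge\frac{B^2A^2}{A+D},$$
where $D=\sum\sinh^2(u_iY_i)-\kappa^2$.

The terms of the last sum are independent and distributed as $\sinh^2(u_i^2+u_i\xi_i)$, and $\max u_i\to0$. The $i$th term has mean
$$(e^{4u_i^2}-1)/4=u_i^2+2u_i^4+O(u_i^6),$$
variance $2u_i^4+O(u_i^6)$ and third central moment $O(u_i^6)$. Since $\sum u_i^{2k}\asymp N^{1-k}$, both $ED$ and $ED^2$ equal $2W_4/B^4+O(N^{-2})$, while $ED^3=O(N^{-2})$. As $A+D>0$,
$$\frac1{A+D}\ge\frac1A-\frac D{A^2}+\frac{D^2}{A^3}-\frac{D^3}{A^4}.$$
Taking expectations, we obtain
$$nr_n\ge B^2A-\frac{2W_4}{B^2}\Big(1-\frac1A\Big)+O(N^{-1})=W_1-\frac{2\kappa^2W_4}{W_1}+O(N^{-1}).$$

*Upper bound.* Fix $\eta>0$, on which the constants may now depend. Let $\sum'$ denote summation over $i>\eta N$, and put $W_k'=\sum'w_i^k$ and $a=W_2'/B^2$. Consider
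$$\hat\theta_i=w_iX_i\big(1-U(Y)\mathbf 1\{i>\eta N\}\big),\qquad U(Y)=\frac1{W_1}{\sum}'w_i^2(Y_i^2-1).$$
For each $t$, $\Phi_t(\hat\theta)$ is the estimator of Lemma 1 with $\varepsilon=1$ and $F=GU$, where $G(Y)=B^{-1}\sum'w_it_iY_i$. Only coordinates with $\tau_i\le\eta^{-\beta}$ are involved.

Direct calculation gives
$$\bar F(\mu):=EF(\mu+\xi)=\frac1{W_1}\Big(G(\mu){\sum}'w_i^2\mu_i^2+\frac2B{\sum}'w_i^3t_i\mu_i\Big).$$
This polynomial and its first two derivatives are $O(N^{-1})$ when $\sum'\mu_i^2$ is bounded. Gaussian integration by parts gives $E[\langle\mu_t,\xi\rangle F(\mu+\xi)]=\langle\mu_t,\nabla\bar F(\mu)\rangle$. So the first term of $\Psi$ has Lipschitz constant $O(N^{-1})$.

As maps from the unit ball to $L_4$, $G(\tau v+\xi)$ is bounded and Lipschitz with constants $O(1)$, and $U(\tau v+\xi)$ is so with constants $O(N^{-1/2})$. The second term of $\Psi$ therefore also has Lipschitz constant $O(N^{-1})$.

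By (6) and the formula for $\bar F$, we have $J(F)=2aW_4'/(W_1B^2)$. Next, $G(\mu_t)=a=EG(\xi)^2$, and $U(\mu_t+\xi)-U(\xi)$ is $O(N^{-1})$ in $L_4$. Also $E[G(\xi)U(\xi)^2]=0$ and
$$EU(\xi)^2=\frac{2W_4'}{W_1^2},\qquad E[G(\xi)^2U(\xi)^2]=\frac{2aW_4'}{W_1^2}+\frac{8W_6'}{B^2W_1^2}.$$
Using $1+a\le W_1/B^2$, we get
$$\|F(\mu_t+\xi)\|^2=\frac{2a(1+a)W_4'}{W_1^2}+o(N^{-1})\le J(F)+o(N^{-1}).$$
Lemma 1(a) now yields $n(\tilde r_n-R(\hat\theta))\ge2aW_4'/W_1-o(1)$. Since $0\le W_k-W_k'\le\eta N$, the result follows by letting $n\to\infty$ and then $\eta\to0$. $\square$

**Remark 3.** For $\delta=0$ and $Q=1$, the bound on the maximal risk in Theorem 1 of Babenko and Belitser (2009) has the constant $\pi\alpha/\sin\pi\alpha$. Thus no prior chosen independently of $b$ can improve it. For $\beta=1$, expansion (2) reads $r_n=\frac\pi2\sqrt{Q/n}-\frac9{8n}+o(1/n)$.

We turn to a general $\Lambda$. For a finite set $I$ of indices, define
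$$S_k(I)=\#\{(i_1,\dots,i_k)\in I^k:\ \chi_{i_1}\cdots\chi_{i_k}\in\Lambda\}.$$
Write $[m]=\{i:\omega_i\le m\}$ and $S_k(m)=S_k([m])$. We also need the weighted proportion
$$p_k=W_2^{-k}\sum_{i_1,\dots,i_k}w_{i_1}^2\cdots w_{i_k}^2\,\mathbf 1\{\chi_{i_1}\cdots\chi_{i_k}\in\Lambda\}\le1 .$$

**Lemma 2.** *(a) We have*
$$1-\frac{r_n}{\tilde r_n}\le e^{\kappa^2/2}\sum_{k=3,5,\dots}\frac{(k-1)^2\kappa^{2k}}{k!}\,p_k .$$
*(b) For odd $k\ge3$ and $0<\eta<1$ there is $c=c(\beta,k,\eta)>0$ such that*
$$1-r_n/\tilde r_n\ge cN^{-k}S_k([N]\setminus[\eta N]).$$

*Proof.* Define the Hermite polynomials by $e^{xz-x^2/2}=\sum x^kH_k(z)/k!$. If $Z,Z'$ are jointly normal and standard, with correlation $q$, then $EH_k(Z)H_l(Z')=k!\,q^k\mathbf 1\{k=l\}$ and $EH_k(Z+x)=x^k$.

(a) Take an estimator with finite risk and write $\sqrt n\,\Phi_t(\hat\theta-\tilde\theta)=B\Delta_t$. The function $t\mapsto\Delta_t$ belongs to $\mathcal H$. Let $Z_t=\langle\mu_t,Y\rangle/\kappa$. Under $P_0$ this is a centred Gaussian process with covariance $q(s-t)$, where $q=W_2^{-1}\sum w_i^2\chi_i$.

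Average the risk over $t\in T$ and over $\mu=\sigma\mu_t$, $\sigma=\pm1$. By (5) and a change of measure,
$$\frac{nR(\hat\theta)}{B^2}\ge1+\kappa^2+E_0\int_T\Big(2h(Z_t)\Delta_t+e^{-\kappa^2/2}\cosh(\kappa Z_t)\Delta_t^2\Big)dt,$$
where
$$h(z)=\frac12\sum_{\sigma=\pm1}(\kappa z-\sigma\kappa^2-\sigma)e^{\sigma\kappa z-\kappa^2/2}=\sum_{k=3,5,\dots}\frac{(k-1)\kappa^k}{k!}H_k(z).$$
The second equality follows by applying $x\frac{d}{dx}-1$ to the generating function at $x=\sigma\kappa$.

Since $\Delta\in\mathcal H$, we may replace $h(Z)$ by its projection $\mathcal Ph(Z)$. Using $\cosh\ge1$ and completing the square, we find
$$\frac{nR(\hat\theta)}{B^2}\ge1+\kappa^2-e^{\kappa^2/2}\sum_lE_0\Big|\int_Th(Z_t)\bar\chi_l(t)\,dt\Big|^2 .$$
The process $h(Z_t)$ has covariance $\sum_{k=3,5,\dots}(k-1)^2\kappa^{2k}q(s-t)^k/k!$. The Fourier coefficients of $q^k$ over $\Lambda$ sum to $p_k$. This proves (a).

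(b) Let $I=[N]\setminus[\eta N]$, and let $m\asymp N$ be its cardinality. Now put
$$Z_s=m^{-1/2}\sum_{i\in I}Y_i\phi_i(s),\qquad F_t(Y)=\big(\mathcal PH_k(Z)\big)(t).$$
As a function of $t$, $F_t$ is a finite combination of the $\phi_i$. So the estimators of Lemma 1 with $F=F_t$ are of the form $\Phi_t(\hat\theta)$ for one $\hat\theta\in\ell_1$. As a function of $(Y_i)_{i\in I}$, $F_t$ is an odd polynomial of degree at most $k$.

Under $P_0$ the process $H_k(Z_s)$ is stationary, so its Fourier coefficients are uncorrelated. This gives $\|F_t(\xi)\|^2=k!\,m^{-k}S_k(I)$ for every $t$. By (3),
$$EF_t(x\mu_t+\xi)=\frac{x^k}{(B\sqrt m)^k}\sum_{i_1,\dots,i_k\in I}w_{i_1}\cdots w_{i_k}\mathbf 1\{\chi_{i_1}\cdots\chi_{i_k}\in\Lambda\}.$$
Since $w_i\ge1/2$ on $I$, (6) gives $J(F_t)\ge cN^{-k}S_k(I)$.

For any polynomial $F$ of degree at most $k$, the Hermite expansion shows that $\|\partial_yF(\xi)\|\le\sqrt k\,|y|\,\|F(\xi)\|$. By Taylor's formula,
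$$\|F(y+\xi)-F(\xi)\|\le\big(e^{\sqrt k|y|}-1\big)\|F(\xi)\|.$$
Apply this to $F_t$ and its translates, noting that $\tau_i\le\eta^{-\beta}$ on $I$. The bounds required in Lemma 1(b) then hold with $M^2=CN^{-k}S_k(I)$, which is bounded. A sufficiently small constant $\varepsilon$ gives the claim. $\square$

**Theorem 2.** *The conjugate prior is asymptotically minimax, that is, $r_n/\tilde r_n\to1$, if and only if $S_k(m)=o(m^k)$ as $m\to\infty$ for every odd $k\ge3$.*

*Proof.* For every $x>1$,
$$p_k\le kW_2^{-1}\sum_{\omega_i>xN}w_i^2+W_2^{-k}S_k(xN)\le Ckx^{1-4\beta}+W_2^{-k}S_k(xN).$$
The condition therefore implies $p_k\to0$ for every odd $k\ge3$. Lemma 2(a) and dominated convergence give $r_n/\tilde r_n\to1$.

Conversely,
$$S_k(N)\le S_k([N]\setminus[\eta N])+k(\eta N+1)(N+1)^{k-1}.$$
If $r_n/\tilde r_n\to1$, Lemma 2(b) gives $\limsup_nN^{-k}S_k(N)\le k\eta$ for every $\eta\in(0,1)$. This suffices, because $S_k$ is monotone and the ratio of consecutive values of $N$ tends to one. $\square$

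For regular spectra, the criterion reduces to one familiar quantity. In Example 2, the additive energy (see Tao and Vu (2006)) of the first $m$ frequencies is
$$\mathcal A(m)=\#\{i,j,k,l\le m:\ \lambda_i+\lambda_j=\lambda_k+\lambda_l\}.$$
For a general $\Lambda$ and a finite index set $I$ closed under conjugation, put
$$\mathcal E(I)=\#\{(i_1,\dots,i_4)\in I^4:\chi_{i_1}\cdots\chi_{i_4}=1\}=\int_T\Big(\sum_{i\in I}\chi_i\Big)^4dt,\qquad\mathcal E(m)=\mathcal E([m]).$$
Clearly $\mathcal E(I)\le S_3(I)\le(\#I)^3$. By Minkowski's inequality, $\mathcal E^{1/4}$ is subadditive, and in Example 2
$$\mathcal A(m/2)\le\mathcal E(m)\le81\,\mathcal A(m/2),\qquad m\ge2. \tag{7}$$

**Theorem 3.** *In Example 2, assume that $\lambda_{dj}\ge2\lambda_j$ for some integer $d$ and all $j$. Then $r_n/\tilde r_n\to1$ if and only if $\mathcal A(m)=o(m^3)$. If $\mathcal A(m)\asymp m^{a_1}(\log m)^{a_2}$ for some $a_1,a_2$, then*
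$$1-\frac{r_n}{\tilde r_n}\asymp\frac{\mathcal A(N)}{N^3}. \tag{8}$$

*Proof.* Suppose that $\chi_{i_1}\cdots\chi_{i_k}=\chi_l$ and that $\omega_{i_1}$ is the largest of $\omega_{i_1},\dots,\omega_{i_k}$. Since $k\lambda_j\le\lambda_{d^kj}$ for all $j$, we have $\omega_l\le d^k\omega_{i_1}$, and so $w_{i_1}\le d^{2\beta k}w_l$.

Put $K=\sum w_i\chi_i$, and let $q$ be as in the proof of Lemma 2(a). Both functions are real and have nonnegative Fourier coefficients, and $|q|\le1$. For odd $k\ge3$ we obtain
$$p_k\le\frac{kd^{2\beta k}}{W_2}\int K^2q^{k-1}dt\le\frac{kd^{2\beta k}}{W_2}\int K^2q^2dt\le\frac{kd^{2\beta k}}{W_2^3}\int K^4dt,$$
where the last step uses $w_i^2\le w_i$. Further, $w_i\le C\sum_{j\ge0}2^{-2\beta j}\mathbf 1\{\omega_i\le2^jN\}$. Lemma 2(a) and Minkowski's inequality now give
$$1-\frac{r_n}{\tilde r_n}\le\frac C{N^3}\Big(\sum_{j\ge0}2^{-2\beta j}\mathcal E(2^jN)^{1/4}\Big)^4. \tag{9}$$
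If $\mathcal A(m)=o(m^3)$, the right side tends to zero by (7) and dominated convergence. The converse follows from Theorem 2, since $\mathcal A(m/2)\le S_3(m)$.

Under the last assumption of the theorem, necessarily $2\le a_1\le3$. Thus $\mathcal E(N)\asymp\mathcal A(N)$ and $\mathcal E(2^jN)\le C2^{4j}\mathcal E(N)$. As $2\beta>1$, (9) gives the upper bound in (8). For a small fixed $\eta$ we also have $\mathcal E(\eta N)\le\mathcal E(N)/16$. By subadditivity,
$$S_3([N]\setminus[\eta N])\ge\mathcal E([N]\setminus[\eta N])\ge\mathcal E(N)/16,$$
and Lemma 2(b) gives the lower bound. $\square$

**Remark 4.** Theorem 3 applies to the following spectra.

| $\lambda_k$ | order of $\mathcal A(m)$ | order of $1-r_n/\tilde r_n$ |
|---|---|---|
| $k$ | $m^3$ | $1$ |
| the $k$th prime | $m^3/\log m$ | $1/\log n$ |
| $k^2$ | $m^2\log m$ | $n^{-\alpha}\log n$ |
| $2^k$ | $m^2$ | $n^{-\alpha}$ |

The two middle energies are classical. Let $\varrho(j)$ be the number of representations $j=\lambda_k+\lambda_l$. Then $\sum_{j\le x}\varrho(j)^2$ has order $x^3/\log^4x$ for the primes (Nathanson (1996), Chapter 7, with the Cauchy–Schwarz inequality for the lower bound). For the squares it has order $x\log x$ (Wilson (1922)).

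The improvements obtained so far need not be Bayes estimators. We finish by constructing an improving prior, for a general $\Lambda$.

Let $I_j=\{i:2^j\le\omega_i<2^{j+1}\}$, $j\ge0$, and $m_j=\#I_j\asymp2^j$. The coordinates $z_i=Q^{-1/2}\omega_i^\beta\theta_i=\mu_i/\tau_i$ are standard normal under the conjugate prior. For $L\ge1$, define the even convex function $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=3\min(x^2,L^2)$. Thus $\psi(x)=x^4/4$ on $[-L,L]$. Put
$$\zeta_j(s)=m_j^{-1/2}\sum_{i\in I_j}z_i\phi_i(s),\qquad V_j(z)=m_j\int_T\psi(\zeta_j(s))\,ds .$$
Under the prior $\Pi_{\varepsilon,L}$, the blocks $(z_i)_{i\in I_j}$ are independent, with densities proportional to
$$\exp\Big(-\frac12\sum_{i\in I_j}z_i^2-\varepsilon V_j(z)\Big).$$
This is a blockwise version of the quartic Gibbs measures of statistical physics. It does not depend on $n$, and it makes $t\mapsto\Phi_t(\theta)$ a stationary process.

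**Theorem 4.** *For every $\nu>0$ there are $\varepsilon,L,c>0$, depending only on $\beta$ and $\nu$, such that the posterior mean $\hat\theta$ under $\Pi_{\varepsilon,L}$ satisfies*
$$R(\hat\theta)\le(1-c)\,\tilde r_n$$
*for all large $n$ with $\mathcal E(N)\ge\nu N^3$. For the trigonometric basis and a suitable $\nu$, this covers all large $n$.*

*Proof.* Here $C$ depends only on $\beta$. We use the following case of the inequality of Brascamp and Lieb (1976). If a density $e^{-U}$ on $\mathbb R^m$ satisfies $\nabla^2U\ge\Sigma$ for a constant positive definite matrix $\Sigma$, then
$$\mathrm{Var}\,f\le E\langle\Sigma^{-1}\nabla f,\nabla f\rangle. \tag{10}$$
By orthonormality, the eigenvalues of $\nabla^2V_j$ lie in $[0,3L^2]$. Also $\nabla V_j(0)=0$. Given $Y$, the blocks are independent, with densities proportional to
$$\exp\Big(\sum_{i\in I_j}\big(\tau_iY_iz_i-\tfrac12(1+\tau_i^2)z_i^2\big)-\varepsilon V_j(z)\Big).$$
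Write $E^\varepsilon$ for the posterior expectation. Integration by parts gives $\sqrt n\,\hat\theta_i=w_iY_i-\varepsilon\rho_iE^\varepsilon\partial_iV_j$ for $i\in I_j$. Thus $\Phi_t(\hat\theta)$ is the estimator of Lemma 1 with
$$F=\sum_jF_j^\varepsilon,\qquad F_j^\varepsilon=\langle v_t,E^\varepsilon\nabla V_j\rangle .$$
The norm $\sigma_j$ of the $j$th block of $v_t$ satisfies
$$\sigma_j^2=B^{-2}\sum_{i\in I_j}\rho_i^2\le C\min\big\{(2^j/N)^{1+2\beta},(2^j/N)^{1-2\beta}\big\},$$
so $\sum\sigma_j\le C$. In calculations on one block, $Y$, $\xi$ and $z$ denote their restrictions to it.

*Step 1: the conditions of Lemma 1(b).* Let $\bar\tau_j=\max_{I_j}\tau_i$, so that $\tau_i\ge2^{-\beta}\bar\tau_j$ on $I_j$. For a unit vector $e$, the derivative of $Y\mapsto\langle e,E^\varepsilon\nabla V_j\rangle$ in the direction $y$ is the posterior covariance of $\langle e,\nabla V_j\rangle$ and $\langle\tau y,z\rangle$. By (10), the odd map $Y\mapsto E^\varepsilon\nabla V_j$ has Lipschitz constant at most
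$$M_j=CL^2\bar\tau_j/(1+\bar\tau_j^2).$$
In particular, $E_0\sum_{I_j}\rho_i|E^\varepsilon\partial_iV_j|\le CL^2m_j\bar\tau_j^2$, which is summable in $j$. So $\hat\theta\in\ell_1$ almost surely under $P_0$, and hence under the equivalent laws $P_\theta$.

Oddness and (10) for the standard normal law give $\|F_j^\varepsilon(\xi)\|\le\sigma_jM_j$. The map $v\mapsto F_j^\varepsilon(\tau v+\xi)$ has Lipschitz constant at most $\sigma_jM_j\bar\tau_j$. Summing over $j$, we may take $M=CL^2$ in Lemma 1(b).

*Step 2: reduction to a Gaussian calculation.* Translation by $s\in T$ acts on a block by an orthogonal map $O_s$. This map commutes with multiplication by $\tau$, preserves $V_j$, and sends the block of $v_t$ to that of $v_{t+s}$. If a vector-valued map $G$ on the block commutes with all $O_s$, then $\|\langle v_t,G(\xi)\rangle\|$ does not depend on $t$. Integrating over $t$, and using that the $\rho_i$ are comparable within a block, we get
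$$\|\langle v_t,G(\xi)\rangle\|^2=B^{-2}\sum_{i\in I_j}\rho_i^2EG_i(\xi)^2\le C\sigma_j^2m_j^{-1}E|G(\xi)|^2. \tag{11}$$

First take $G=E^\varepsilon\nabla V_j-E^0\nabla V_j$. The derivative of $E^x\nabla V_j$ in $x\ge0$ is minus the posterior covariance of $\nabla V_j$ and $V_j$. By (10), its norm is at most $9L^4(E^x|z|^2)^{1/2}$. Integration by parts gives
$$\sum_{i\in I_j}(1+\tau_i^2)E^xz_i^2+xE^x\langle z,\nabla V_j\rangle=m_j+\sum_{i\in I_j}\tau_iY_iE^xz_i .$$
Since $\langle z,\nabla V_j\rangle\ge0$ and $\tau_iY_iz_i\le\tau_i^2z_i^2+Y_i^2/4$, it follows that $E^x|z|^2\le m_j+|Y|^2/4$. By (11),
$$\|F_j^\varepsilon(\xi)-F_j^0(\xi)\|\le C\varepsilon L^4\sigma_j .$$

Next, define $V_j^*$ like $V_j$ but with $x^4/4$ in place of $\psi$, and put $F_j^*=\langle v_t,E^0\nabla V_j^*\rangle$. Bessel's inequality gives
$$|\nabla V_j-\nabla V_j^*|^2\le m_j\int_T\zeta_j(s)^6\,\mathbf 1\{|\zeta_j(s)|>L\}\,ds .$$
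If $Y=\xi$ and $z$ is drawn from the Gaussian posterior, the $z_i$ are marginally independent centred normal variables with variances $1-w_i^2\le1$. So $\zeta_j(s)$ is centred normal with variance at most one, and the expectation of the right side is at most $Cm_j/L^2$. Jensen's inequality and (11) yield $\|F_j^0(\xi)-F_j^*(\xi)\|\le C\sigma_j/L$.

Combining the two estimates with (6), we obtain
$$J(F)\ge\sum_jJ(F_j^*)-C\varepsilon L^4-C/L. \tag{12}$$

*Step 3: the main term.* Let $Y=x\mu_t+\xi$ and draw $z$ from the Gaussian posterior. Then $\zeta_j(s)$ is normal, with mean $x(B\sqrt{m_j})^{-1}\sum_{I_j}\rho_iw_i\chi_i(s-t)$ and a variance that does not depend on $x$. Hence $EF_j^*(x\mu_t+\xi)$ is an odd cubic polynomial in $x$. Its linear term contributes nothing to (6), and so
$$J(F_j^*)=\frac2{m_jB^4}\int_T\Big(\sum_{i\in I_j}\rho_i\chi_i\Big)\Big(\sum_{i\in I_j}\rho_iw_i\chi_i\Big)^3ds\ge\frac{2\,\mathcal E(I_j)}{m_jB^4}\min_{i\in I_j}(\rho_iw_i)^4\ge0 .$$

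Now suppose $\mathcal E(N)\ge\nu N^3$. We have $\mathcal E(N)^{1/4}\le\sum_{2^j\le N}\mathcal E(I_j)^{1/4}$, and the blocks with $2^j\le\eta N$ contribute at most $C(\eta N)^{3/4}$ to this sum. For a small $\eta=\eta(\nu)$, some $j$ with $\eta N<2^j\le N$ therefore satisfies $\mathcal E(I_j)\ge c(\nu)N^3$. On this block, $\rho_iw_i$ is bounded away from zero. Hence $\sum_jJ(F_j^*)\ge c_0$ for some $c_0=c_0(\beta,\nu)>0$.

Choose $L$ large and then $\varepsilon$ small. By (12), $J(F)\ge c_0/2$. Lemma 1(b) then gives
$$n\big(\tilde r_n-R(\hat\theta)\big)\ge B^2(\varepsilon c_0-C\varepsilon^2L^4)\ge B^2\varepsilon c_0/2 .$$
Since $B^2\asymp n\tilde r_n$, the theorem follows. $\square$

**Remark 5.** By (10), the posterior variance of $\Phi_t(\theta)$ under $\Pi_{\varepsilon,L}$ is at most $\tilde r_n$. For the trigonometric basis, Theorem 4 and Chebyshev's inequality thus show that this posterior also concentrates at the minimax rate, uniformly over $\Theta$ and $t$.

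**Remark 6.** Under the doubling condition, Theorems 3 and 4 give a dichotomy for priors. If $\mathcal A(m)=o(m^3)$, no sequence of priors as in Remark 1 improves the constant of the conjugate prior. Otherwise, one fixed stationary prior beats all Gaussian priors by a constant factor for infinitely many $n$. We do not determine the optimal constant in the second case, which includes the classical problem of estimating a Sobolev function at a point.
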